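# The Price of Flow Conservation with Broadcast Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The UMW+ policy of Sinha and Modiano maximizes network utility with one virtual queue per link. It decomposes flows route by route, because the conservation laws behind Backpressure fail when packets are replicated. Conservation can be restored with exponentially many queues, and we ask what is achievable with fewer. Consider broadcast to $n$ receivers over directed links whose capacities are not known in advance. We show that the best conservation scheme with $S$ queues, where $(n+1)^4\le S\le 2^n$, guarantees a fraction $\Theta(\log S/n)$ of the capacity. With polynomially many queues, Backpressure therefore improves on separate unicast copies by only a logarithmic factor in the worst case. The loss already occurs on a random two-level tree with $k$ hubs, where the best gain over unicast is $S^{\Theta(1/k)}$ until capacity is reached. If one decision may feed $d$ queues at once, as in UMW+, we determine the guaranteed fraction to within a factor $O(\log d)$. As a by-product, $(\min,+)$ circuits that approximate the minimum arborescence within a factor $\rho$ need size $2^{\Omega(n/\rho)}$, and this exponent is optimal.

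## I. Introduction

There are two standard ways to write a Network Utility Maximization (NUM) problem. One imposes flow conservation at a collection of queues, and its dual leads to the Backpressure policy [3]. The other assigns a flow to every route, and its dual leads to the UMW+ policy of Sinha and Modiano [1], which builds on [2]. For unicast traffic the two are equivalent. For heterogeneous traffic, Section V of [1] adopts the second, on the ground that replication destroys conservation at the nodes.

Conservation does hold for a finer system of queues. Sinha, Paschos and Modiano [4] keep a queue for each set of nodes that may hold a packet. Cai, Llorca, Tulino and Molisch [5] keep a queue at each node for each set of outstanding destinations. Both systems achieve capacity and both are exponentially large, so both papers also propose cheaper heuristics. This raises a question about the choice made in [1]: *could a well-chosen small system of conservation laws do nearly as well as the route-wise formulation?*

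In this paper, we answer the question for uncoded broadcast. Duality turns it into a question about $(\min,+)$ recursions for the shortest-route cost, and the closest earlier results concern such recursions. Jerrum and Snir [6] proved that computing a minimum arborescence *exactly* takes $2^{\Omega(n)}$ operations. Hertrich and Stargalla [7] recently proved an exact-computation bound of the same order for circuits with scalar gates. Jukna and Seiwert treated exact undirected spanning trees [8], and proved the first lower bounds for *approximating* circuits, on other problems [9]. Size lower bounds are also known for relaxations that approximate the NP-hard directed Steiner tree problem [10], [11]. To our knowledge, none of these results excludes a scheme with polynomially many queues that always attains half of the broadcast capacity.

Our contributions are as follows.

- We define a class of queueing schemes that contains the systems of [4], [5] and the virtual network of UMW+. A scheme has $S$ queues, and one decision creates at most $d$ new queue entries.
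- We show that on a random two-level tree with $k$ hubs, every scheme has throughput $O\big((k/n)(S+1)^{O(d/k)}\big)$, although the capacity is $1$ (Theorem 1). For $d=2$ the bound is attained, up to the constants (Theorem 3).
- We determine the worst-case loss. It is $\Theta(n/\log S)$ for bounded $d$, and we find it to within $O(\log d)$ for all $d$ (Theorem 2). With polynomially many queues, a constant fraction of capacity requires $d=\Omega(n/\log n)$. UMW+ has $d=n$.
- We derive consequences for utility, for a fixed topology of degree three, and for $(\min,+)$ circuits.

Section II gives the model and Section III its dual. Section IV proves the impossibility result, and Section V gives the matching schemes. Section VI collects the consequences and Section VII concludes. The main combinatorial lemma is proved in the Appendix.

## II. System Model and Problem Formulation

### A. System Model

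*Network Model:* The nodes are a source $0$ and receivers $[n]=\{1,\dots,n\}$, with $n\ge2$. Unless stated otherwise, the link set $E$ contains every directed link $(u,v)$ with $v\notin\{0,u\}$. Link $e$ carries $c_e\ge0$ packets per slot, and $c_e=0$ means that it is OFF. Our negative results need neither interference nor time variation.

*Traffic and Utility Model:* There is one infinitely backlogged broadcast class, with an increasing concave utility $U$. Its routes are the spanning trees directed away from $0$. The broadcast capacity $\lambda^*(\mathbf c)$ is the maximum of $\sum_T f_T$ subject to $\mathbf f\ge0$ and $\sum_{T\ni e}f_T\le c_e$ for all $e$. We write $\mathbf 1_T$ for the capacity vector that equals $1$ on the tree $T$ and $0$ elsewhere, so that $\lambda^*(\mathbf 1_T)=1$.

### B. Admissible Queueing Schemes

> **Definition 1.** A *scheme* $\Gamma$ has $S$ queues, among them an entry queue $i_0$, and a finite set of *moves*. A move takes one token from a specified queue, transmits on at most one specified link, and outputs tokens to a specified list of queues. The scheme has *fan-out* $d\ge2$ if each list has length at most $d$. Empty lists are allowed.

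Each admitted packet places one token in $i_0$. A *history from queue $i$* records one way to clear a token from $i$. It is a finite rooted tree with a move at each vertex. The move at the root takes from $i$, and the children of a vertex take the tokens output by its move, one each. A history from $i_0$ is called *complete*.

> **Definition 2.** A scheme is *admissible* if every queue has a history, and the links used by every complete history contain a spanning tree directed away from $0$.

Thus clearing the tokens of a packet certifies its delivery, whichever moves are chosen. All schemes below are admissible. Queues need not reside at nodes, links may be reused, and transmissions need not respect precedence. The scheme is fixed before $\mathbf c$ is known, but the policy that chooses the moves may depend on $\mathbf c$ in any way.

Three examples follow.

1. In [4], a queue is a set $F\ni0$ of nodes. A move transmits on a link $(u,v)$ leaving $F$ and outputs $F\cup\{v\}$. The token exits when $F$ contains every node.
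2. In [5], a queue is a pair consisting of a node and a destination set. A move transmits one copy and may retain another, so $d=2$.
3. The virtual network of UMW+ has an entry queue and one queue per link. An entry move chooses a tree and outputs one token for each of its links. The queue of a link has a single move, which transmits on that link. Here $S=|E|+1$ and $d=n$.

### C. The Price of Flow Conservation

Let $y_a\ge0$ be the rate of move $a$, and let $o_i(a)$ be the number of tokens that it outputs to queue $i$. The conservation form of the NUM problem maximizes $U(r)$ subject to

$$\sum_{a\text{ takes from }i}y_a=r\,\mathbb 1(i=i_0)+\sum_a o_i(a)\,y_a\quad\text{for every queue } i, \tag{1}$$

$$\sum_{a\text{ transmits on }e}y_a\le c_e\quad\text{for every link } e. \tag{2}$$

The multipliers of (1) play the role of the queue lengths in Backpressure. Let $\lambda_\Gamma(\mathbf c)$ be the largest feasible $r$. The *loss* of $\Gamma$ is the least $\rho$ such that $\lambda_\Gamma(\mathbf c)\ge\lambda^*(\mathbf c)/\rho$ for all $\mathbf c$. We seek $\rho(n,S,d)$, the least loss among schemes with at most $S$ queues and fan-out $d$.

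## III. A Dual Perspective on Queueing Schemes

Given link prices $\mathbf q\ge0$, the cost of a history is the total price of its transmissions, counted with multiplicity. Let $\Phi(\mathbf q)$ be the infimum of the costs of complete histories. Let $c^*(\mathbf q)$ be the cost of the cheapest spanning tree. Admissibility gives $\Phi\ge c^*$.

> **Lemma 1.** For all $\mathbf c,\mathbf q\ge0$, we have $\lambda_\Gamma(\mathbf c)\,\Phi(\mathbf q)\le\langle\mathbf q,\mathbf c\rangle$. The same holds with $\lambda_\Gamma(\mathbf c)$ replaced by the long-run admission rate of any policy that keeps the queues of $\Gamma$ rate stable.

*Proof:* Let $\phi_i<\infty$ be the infimum of the costs of histories from $i$. Let $q(a)$ be the price of the transmission made by move $a$, or $0$ if there is none. If $a$ takes from $j$, then $\phi_j\le q(a)+\sum_i o_i(a)\phi_i$. Multiply by $y_a$, sum over $a$, and cancel terms using (1). This gives
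$$r\,\phi_{i_0}\le\sum_a y_a q(a)\le\langle\mathbf q,\mathbf c\rangle .$$

Under a rate-stable policy, only $o(\tau)$ tokens are present at time $\tau$. So all but $o(\tau)$ of the admitted packets have complete histories. Each of these costs at least $\Phi(\mathbf q)$, and their total cost is at most $\tau\langle\mathbf q,\mathbf c\rangle$. ∎

Conversely, the move counts of a complete history satisfy (1) with $r=1$. Scaling the utility by $V$ and relaxing (2) therefore gives the dual objective
$$D_\Gamma(\mathbf q)=\sup_{r\ge0}\big(VU(r)-r\,\Phi(\mathbf q)\big)+\langle\mathbf q,\mathbf c\rangle .$$
This is the dual objective of [1], with $\Phi$ in place of $c^*$. We next show that, for a small scheme, $\Phi$ must greatly exceed $c^*$ at some prices.

## IV. Limits of Schemes with Few Queues

### A. The Random Two-Level Network

Fix $2\le k\le n$ and put $\nu=n/k$. Assign each receiver independently and uniformly to one of $k$ *clusters* $K_1,\dots,K_k$. In each nonempty cluster, independently choose a uniform *hub* $h_j$. The tree $T_{n,k}$ consists of the *hub links* $(0,h_j)$ and the links $(h_j,v)$ for $v\in K_j\setminus\{h_j\}$.

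Broadcast along this tree uses each hub link once per packet. Separate unicast copies use each hub link about $\nu$ times.

> **Theorem 1.** There is an absolute constant $\kappa\ge1$ with the following property. Let $\Gamma$ have $S$ queues and fan-out $d$, and put
> $$R=\frac{n/k}{\kappa\,(S+1)^{252\,d/k}} .$$
> With probability at least $1-2^{-k}$ over $T=T_{n,k}$, every complete history that transmits only on $T$ uses the hub links, on average, at least $R$ times each. In that case $\lambda_\Gamma(\mathbf 1_T)\le1/R$.

The proof has three steps. A history with few hub transmissions splits into few pieces, which between them serve all cuts of the network. If the pieces are few, one of them serves cuts that force almost every hub link of a typical tree. Finally, a small scheme has too few possible pieces for any of them to be atypical on $T$.

### B. Splitting a History

A *cut* is a nonempty set $C\subseteq[n]$. A link $(u,v)$ *enters* $C$ if $u\notin C$ and $v\in C$. Describing segments of a computation by their end states is a standard device, used for example in [12]. We use it to record the cuts that a segment must enter.

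> **Lemma 2.** Let $\Gamma$ have $S$ queues and fan-out $d$. There is a collection $\mathfrak F$ of at most $(S+1)^{3d}$ families of cuts, depending only on $\Gamma$, with the following property. Suppose that a complete history makes $W$ transmissions out of the source, and let $\beta\ge1$ be an integer. Then its transmissions can be divided into $t\le2W/\beta+1$ pieces, with associated families $\mathcal A_1,\dots,\mathcal A_t\in\mathfrak F$, such that:
>
> (a) each piece has at most $2\beta-1$ transmissions out of the source;
>
> (b) each cut in $\mathcal A_i$ is entered by a transmission of piece $i$;
>
> (c) every cut belongs to some $\mathcal A_i$.

*Proof:* We first reduce to fan-out two. Add a queue for each list of between $2$ and $d-1$ original queues. Replace every output list of length at least three by its first element and the queue of the remaining list. Each added queue has a single move, which unpacks its list in the same way. Complete histories keep their transmissions, and the new number of queues $S'$ satisfies $S'+1\le(S+1)^d$.

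Let $\mathcal N(i)$ be the family of cuts that are entered by *every* history from $i$. By admissibility, $\mathcal N(i_0)$ contains all cuts. Let $\mathfrak F$ consist of the families
$$\mathcal N(i)\setminus\big(\mathcal N(j)\cup\mathcal N(j')\big),$$
where either subtracted term may be absent. Then $|\mathfrak F|\le(S'+1)^3$.

Give a vertex of the history weight $1$ if it transmits out of the source, and weight $0$ otherwise. Repeatedly choose a lowest vertex whose remaining subtree has weight at least $\beta$, mark it, and remove that subtree. Each removed part has weight between $\beta$ and $2(\beta-1)+1$. So at most $W/\beta$ vertices are marked, and what remains has weight below $\beta$.

Now mark also the root and the lowest common ancestor of every two marked vertices. The marked set is closed under lowest common ancestors, and it has $t\le2W/\beta+1$ elements. The piece of a marked vertex $x$ consists of the vertices whose nearest marked ancestor, themselves included, is $x$. The pieces refine the earlier parts, which proves (a).

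Call the highest marked vertices strictly below $x$ its *holes*. By closure under common ancestors, the subtree of each child of $x$ contains at most one hole. So $x$ has at most two holes. For a vertex $z$ that takes from queue $i$, write $\mathcal N(z)=\mathcal N(i)$, and set
$$\mathcal A_x=\mathcal N(x)\setminus\bigcup_{z\text{ a hole of }x}\mathcal N(z)\ \in\ \mathfrak F .$$
Given a cut $C$, take a deepest marked vertex $x$ with $C\in\mathcal N(x)$. Such a vertex exists because the root qualifies. Then $C\in\mathcal A_x$, which proves (c).

For (b), suppose that $C\in\mathcal N(z)$ and that the move at $z$ does not enter $C$. Then $C\in\mathcal N(z')$ for some child $z'$. Otherwise we could continue the move with histories that avoid $C$, contradicting $C\in\mathcal N(z)$. Hence, for $C\in\mathcal A_x$, we can walk down from $x$ through vertices $z$ with $C\in\mathcal N(z)$ until we meet a transmission entering $C$. The walk visits no hole, so it stays in the piece of $x$. ∎

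### C. Covering All Cuts with Few Families

For a family $\mathcal A$ of cuts and a set $K\subseteq[n]$, define
$$I_{\mathcal A}(K)=\bigcup\{C\in\mathcal A:\ C\subseteq K\}.$$
Say that $\mathcal A$ *forces* cluster $j$ if $K_j\neq\emptyset$ and $h_j\in I_{\mathcal A}(K_j)$. In that case some $C\in\mathcal A$ satisfies $h_j\in C\subseteq K_j$. The only link of $T_{n,k}$ that enters this cut is the hub link $(0,h_j)$.

From now on, let $K$ contain each receiver independently with probability $1/k$. The *escape rate* of $\mathcal A$ is
$$u(\mathcal A)=\mathbb E\,|K\setminus I_{\mathcal A}(K)|\,/\,\nu .$$
The next lemma is the main step. Its linear dependence on $\nu$ is what makes our bounds tight.

> **Lemma 3.** Let $0<\eta\le1$. Suppose that every cut belongs to one of $\mathcal A_1,\dots,\mathcal A_t$, and that $u(\mathcal A_i)\ge\eta$ for all $i$. Then $t\ge2^{-25}\eta^7\nu$.

The proof is given in the Appendix.

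> **Lemma 4.** Let $0<\theta\le1/3$ and $\nu\ge\theta^{-3}$. If $u(\mathcal A)<\theta^2$, then the probability that $\mathcal A$ forces at most $k/2$ clusters of $T_{n,k}$ is at most $3\cdot2^k(3\theta)^{k/6}$.

*Proof:* Call cluster $j$ *thin* if $|I_{\mathcal A}(K_j)|<(1-2\theta)\nu$, and *fat* if $|K_j|>(1+\theta)\nu$. The inequalities of Chebyshev and Markov give
$$\mathbb P\big(\big||K_j|-\nu\big|>\theta\nu\big)\le\frac1{\theta^2\nu}\le\theta,\qquad \mathbb P\big(|K_j\setminus I_{\mathcal A}(K_j)|>\theta\nu\big)\le\theta .$$
So a cluster is thin with probability at most $2\theta$, and fat with probability at most $\theta$.

We use the negative association of balls in bins [13]. If balls are placed independently, and events concerning distinct bins are all increasing or all decreasing in the contents of their bins, then the probability of their intersection is at most the product of their probabilities. Thinness is decreasing in $K_j$, and fatness is increasing. Hence $m$ specified clusters are all thin with probability at most $(2\theta)^m$, and all fat with probability at most $\theta^m$.

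Given the clusters, one that is neither thin nor fat is nonempty. It is unforced with probability at most $1-\frac{1-2\theta}{1+\theta}\le3\theta$, independently of the others.

If at least $k/2$ clusters are unforced, then some $\lceil k/6\rceil$ clusters are all thin, or all fat, or all unforced while being neither. A union bound over the three cases and at most $2^k$ sets of clusters completes the proof. ∎

### D. Proof of Theorem 1

Put
$$\theta=2^{-24}(S+1)^{-18d/k},\qquad t_0=2^{-25}\theta^{14}\nu .$$
With $\kappa=20\cdot2^{361}$, we have $R=t_0/20$. Every complete history on $T$ uses each hub link at least once, so the first claim is trivial if $t_0<2$. Assume that $t_0\ge2$, which implies $\nu\ge\theta^{-3}$.

Consider the event that every $\mathcal A\in\mathfrak F$ with $u(\mathcal A)<\theta^2$ forces more than $k/2$ clusters. By Lemma 4, it fails with probability at most
$$(S+1)^{3d}\cdot3\cdot2^k(3\theta)^{k/6}=3\,(3^{1/6}/8)^k\le2^{-k}.$$

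Suppose that the event holds. Take a complete history on $T$ with $W$ hub transmissions. Apply Lemma 2 with $\beta=\lfloor(k+2)/4\rfloor$, which satisfies $\beta\ge k/5$ and $2\beta-1\le k/2$.

By (b), piece $i$ transmits on the hub link of every cluster forced by $\mathcal A_i$. By (a), there are at most $k/2$ such clusters. Hence $u(\mathcal A_i)\ge\theta^2$ for every $i$. By (c) and Lemma 3,
$$10W/k+1\ \ge\ t\ \ge\ t_0 .$$
Therefore $W\ge kt_0/20=kR$. There are at most $k$ hub links, so the first claim follows.

Now price the hub links at $1$, the other links of $T$ at $0$, and all remaining links at $kR$. Then
$$\Phi(\mathbf q)\ge R\,\langle\mathbf q,\mathbf 1_T\rangle>0, \tag{3}$$
and Lemma 1 gives $\lambda_\Gamma(\mathbf 1_T)\le1/R$. ∎

> **Corollary 1.** There is an absolute constant $\kappa'$ such that every scheme with $S$ queues and fan-out $d$ has a spanning tree $T$ and prices $\mathbf q$ with
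> $$\Phi(\mathbf q)\ \ge\ \frac{n}{\kappa' d\ln(S+1)}\,\langle\mathbf q,\mathbf 1_T\rangle>0 .$$

*Proof:* Let $\kappa'=2e^{252}\kappa$ and $k=\lceil d\ln(S+1)\rceil$, so that $2\le k\le2d\ln(S+1)$. If $k\le n$, apply (3). Otherwise the displayed factor is below $1$, and unit prices suffice. ∎

## V. Matching Schemes

### A. The Worst-Case Tradeoff

> **Theorem 2.** For $2\le d\le n$ and $S\ge(n+1)^4$,
> $$\max\Big\{1,\ \frac{n}{\kappa' d\ln(S+1)}\Big\}\ \le\ \rho(n,S,d)\ \le\ 2+\frac{80\,n\ln d}{d\ln S}.$$
> In particular, $\rho(n,S,d)=\Theta(n/\log S)$ for fixed $d$ and $(n+1)^4\le S\le2^n$.

For $d=2$, the upper bound uses a familiar construction. It applies the queues of [5], which mirror the Dreyfus–Wagner recursion [14], to fixed groups of receivers. The BIER architecture [15] groups receivers in the same way. The theorem shows that this grouping is order-optimal.

*Proof:* The lower bound follows from Lemma 1, Corollary 1 and $\Phi\ge c^*$.

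For the upper bound, it suffices to find, for every tree $T$, a complete history that uses only links of $T$, each at most $\rho$ times. Running these histories at rates $f_T/\rho$ then satisfies (1) and (2).

For a node $u$ and a nonempty $X\subseteq[n]$, define a queue $[u,X]$ with three kinds of moves:

- transmit on a link $(u,v)$ and output $[v,X]$;
- output $[u,X']$ and $[u,X\setminus X']$, where $\emptyset\ne X'\subsetneq X$;
- exit, if $X=\{u\}$.

By induction, every history from $[u,X]$ contains a path from $u$ to each node of $X$. Conversely, any tree rooted at $u$ that contains $X$ supports a history from $[u,X]$ using each of its links at most once.

*Case $d=2$.* Divide the receivers into $g=\lceil n/b\rceil$ groups $B_1,\dots,B_g$ of size at most $b$. Keep the queues $[u,X]$ with $X$ inside one group. Add a chain of $g$ queues, the first of which is the entry queue. The $j$-th outputs $[0,B_j]$ and, if $j<g$, the next queue of the chain.

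This scheme has at most $n(n+1)2^b$ queues and loss at most $g$. Take $b=\lfloor\frac12\log_2S\rfloor$. There are then at most $S$ queues, and $g\le1+4n/\log_2S$.

*Case $d\ge3$.* Put $m=\lfloor d/3\rfloor$ and $s=\lfloor\ln S/(4\ln d)\rfloor\ge1$. Use $g=\lceil n/(ms)\rceil$ groups of size at most $ms$. Keep the queues $[u,X]$ with $X$ inside one group and $|X|\le2s$. The number of subsets of a group with at most $2s$ elements is at most
$$m^{2s}(1+1/m)^{ms}\le(2m)^{2s}\le\sqrt S .$$
So, with the chain, there are at most $n(n+1)\sqrt S\le S$ queues.

The $j$-th queue of the chain may now output, besides its successor, any list of at most $3m-1$ tokens $[u,X]$ whose pairs $u\to x$, $x\in X$, connect $0$ to all of $B_j$. Every complete history therefore contains a spanning tree.

Given $T$ and $j$, we construct such a list. Choose a lowest node $u$ whose remaining subtree contains at least $s$ unassigned members of $B_j$. Collect $u$ itself if it is such a member. Then collect whole child branches of $u$, one at a time, until at least $s$ unassigned members have been collected. They form a set $X$ with $|X|\le2s$. Assign them to the token $[u,X]$, delete the collected branches, and repeat. Assign any leftover members to a token at $0$.

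This yields at most $m$ tokens, served by link-disjoint subtrees of $T$. The paths from $0$ to their roots form a subtree. Cut at these roots and at its branching nodes, it splits into at most $2m-1$ link-disjoint paths. Serve each path, from $u$ to $v$ say, by the token $[u,\{v\}]$.

The list has at most $3m-1$ tokens, and it uses each link of $T$ at most twice. Hence the loss is at most $2g$. The bound follows from $m\ge d/5$ and $s\ge\ln S/(8\ln d)$. ∎

### B. Two-Level Networks

The factor $S^{O(1/k)}$ in Theorem 1 is also necessary. A scheme can gain such a factor by guessing a sparse set that contains all the hubs.

> **Theorem 3.** For all integers $k,a\ge1$, there is a scheme with fan-out $2$ and at most $28(n+1)^2a^{k+1}$ queues such that $\lambda_\Gamma(\mathbf 1_T)\ge1/(1+2M/a)$ for every two-level tree $T$ with at most $k$ hubs and clusters of size at most $M$.

*Proof:* Draw $J=27(n+1)a^{k+1}$ independent sets $H\subseteq[n]$, each containing every receiver independently with probability $1/a$. For $|Y|\le k+1$, the number of drawn sets that contain $Y$ has mean $Ja^{-|Y|}\ge27(n+1)$. By the Chernoff bound, it lies within a factor $1\pm\frac13$ of its mean, except with probability $2e^{-(n+1)}$. There are at most $2^n$ sets $Y$, so we can fix a draw for which this holds for all of them.

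The entry move chooses a nonempty drawn set $H$. A chain of $n$ queues belonging to $H$ then treats the receivers in turn. For $v\in H$, it outputs the unicast token $[0,\{v\}]$. For $v\notin H$, it transmits on any link $(u,v)$ with $u\in H$. This scheme is admissible and has at most $1+Jn+n(n+1)$ queues.

On $T$, choose $H$ uniformly among the drawn sets that contain all the hubs. Each other receiver then lies in $H$ with probability at most $2/a$. Each link from a hub to a receiver is used once. The $j$-th hub link is used $|H\cap K_j|$ times, which is at most $1+2M/a$ on average. ∎

Suppose that $n/k\ge6\ln n$. Then all clusters of $T_{n,k}$ have size at most $2n/k$ with probability at least $1-1/n$. For $S\ge784(n+1)^4$, the choice $a=\lfloor S^{1/(4k)}\rfloor$ uses at most $S$ queues and achieves throughput at least
$$\tfrac1{10}\min\big\{1,\ (k/n)\,S^{1/(4k)}\big\}.$$
This matches Theorem 1 for $d=2$, up to the leading constant and the constant in the exponent.

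## VI. Consequences

### A. Network Utility

Consider the capacities $\mathbf 1_T$ given by Corollary 1. By Theorems 1 and 2 of [1], UMW+ attains utility at least $U(1)-O(1/V)$ with rate-stable physical queues. By Lemma 1, every policy that keeps the queues of $\Gamma$ rate stable attains at most
$$U\big(\kappa' d\ln(S+1)/n\big).$$
For the logarithmic and $\alpha$-fair utilities of [1], this tends to zero whenever $d\log(S+1)=o(n)$.

### B. A Fixed Topology of Degree Three

> **Corollary 2.** For each $N=2n^2$ with $n\ge2$, there is a directed graph with $N$ nodes, each of total degree three, on which every scheme with $S$ queues and fan-out $d$ has loss $\Omega\big(\sqrt N/(d\log(S+1))\big)$.

*Proof:* In the complete network, replace each node by a directed cycle with one vertex for each incident link, and attach that link there. Place the source on the cycle of node $0$.

Given a scheme $\Gamma'$ for this graph, erase its transmissions on cycle links. The result is an admissible scheme $\Gamma$ for the complete network. Take $T$ from Corollary 1. Give unit capacity to the cycle links and the links of $T$, and zero capacity to the others. The broadcast capacity is then $1$, and any rate feasible for $\Gamma'$ is feasible for $\Gamma$ on $\mathbf 1_T$. Lemma 1 gives the bound. ∎

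### C. Dynamic Programs for the Shortest Route

> **Corollary 3.** Suppose that a circuit with binary $\min$ and $+$ gates computes a function $F$ with $c^*\le F\le\rho\,c^*$ on $\mathbb R_+^E$. Then it has at least $e^{n/(2\kappa'\rho)}-1$ nodes, inputs included.

*Proof:* Replace all constant inputs by $0$. This replaces $F(\mathbf q)$ by $\lim_{z\to\infty}F(z\mathbf q)/z$, which satisfies the same inequalities.

Make each node a queue. An input $q_e$ transmits on $e$, and a constant simply exits. A $+$ gate has one move, which outputs both arguments. A $\min$ gate has one move for each argument. With the output node as entry queue, we have $\Phi=F$.

The scheme is admissible. Indeed, price the links of a complete history at $0$ and all other links at $1$. Then $c^*\le F=0$, so those links contain a spanning tree. Now apply Corollary 1 with $d=2$, using $c^*(\mathbf q)\le\langle\mathbf q,\mathbf 1_T\rangle$. ∎

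The Dreyfus–Wagner recursion on $\lfloor\rho\rfloor$ groups gives such a circuit of size $2^{O(n/\rho)}n^{O(1)}$. So the best ratio for circuits of polynomial size is $\Theta(n/\log n)$. At $\rho=1$, Corollary 3 recovers the exponential bound of [6], with a worse constant.

## VII. Conclusion

For uncoded broadcast, the route-wise formulation of [1] cannot be replaced by a small system of conservation laws with bounded fan-out, even approximately. A constant fraction of capacity requires $d\log(S+1)=\Omega(n)$. The Backpressure systems of [4], [5] meet this requirement with many queues, and UMW+ meets it with a large fan-out.

The result has limits. It counts all queues that a scheme can use, whether occupied or not. It does not cover network coding, where one transmission serves several tokens [16], or forwarding rules that compare the identities of stored packets [17]. It relies on directed links: for symmetric prices, the greedy rule of [18] gives $\Phi=O(\log n)\,c^*$ with $O(n^2)$ queues. Our constants are very large, so the bounds are asymptotic. The factor $\log d$ in Theorem 2 remains open.

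## VIII. Appendix

### Proof of Lemma 3

Suppose that $t<2^{-25}\eta^7\nu$. We construct a cut that lies in none of the families, adding one receiver at a time. For each family, some receiver of the cut will retain a positive probability of escaping it.

*Step 1: A random receiver has little influence.* Let $p=1/k$. Let $g(C)=\mathbb E\,\psi(K\cup C)$, where $\psi$ takes values in $[0,1]$. The variables
$$\chi_v=\frac{\mathbb 1(v\in K)-p}{\sqrt{p(1-p)}},\qquad v\in[n],$$
are orthonormal and have mean zero. Moreover,
$$\mathbb E\big[\psi(K\cup C)\chi_v\big]=\sqrt{\tfrac p{1-p}}\,\big(g(C\cup\{v\})-g(C)\big).$$
The variance of $\psi(K\cup C)$ is at most $1/4$. Bessel's inequality therefore gives, for every $C$,
$$\frac1n\sum_{v\in[n]}\big(g(C)-g(C\cup\{v\})\big)^2\le\frac1{4\nu}. \tag{4}$$

*Step 2: The quantities to be tracked.* For $i\le t$ and $h\in[n]$, define
$$f_{i,h}(C)=\mathbb P\big(h\notin I_{\mathcal A_i}(K\cup C\cup\{h\})\big),\qquad f_i(C)=\frac1n\sum_{h\in[n]}f_{i,h}(C).$$
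These functions are nonincreasing in $C$, and they satisfy (4). Conditioning on $h\in K$ shows that $f_i(\emptyset)=u(\mathcal A_i)\ge\eta$. Also,
$$h\in C\in\mathcal A_i\quad\Longrightarrow\quad f_{i,h}(C)=0. \tag{5}$$

Put $\gamma=\eta/16$ and $L=\lfloor(8/\eta)\ln t\rfloor+1$. We start from $C=\emptyset$ and perform $L$ rounds. Each index $i$ is initially *free*, and it may later be *anchored* at a receiver $v_i\in C$. Its current function is $g_i=f_i$ while it is free, and $g_i=f_{i,v_i}$ afterwards.

In a given round, write
$$\Delta_i(v)=g_i(C)-g_i(C\cup\{v\})\ge0 .$$
Let $z_i$ be the sum of these decrements for the receivers chosen in earlier rounds. Say that $v$ *suits* a free index $i$ if $f_{i,v}(C)\ge\eta/4$. In each round we choose a receiver $v$, possibly already in $C$, such that:

1. $\sum_i\Delta_i(v)^2\le\gamma^2$;
2. $\Delta_i(v)\le\gamma/L$ for every $i$ with $z_i>\gamma$;
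3. $v$ suits at least a fraction $\eta/8$ of the free indices, if there are any.

We then update the $z_i$, add $v$ to $C$, and anchor at $v$ all the free indices that it suits. Adding $v$ does not change the value of $f_{i,v}$.

*Step 3: The choice is always possible.* Assume that all earlier rounds satisfied these conditions. By condition 1 and the triangle inequality, $\|\mathbf z\|_2\le L\gamma$. So at most $L^2$ indices have $z_i>\gamma$.

When $z_i$ first exceeds $\gamma$, it is at most $2\gamma$. By condition 2, it grows by at most $\gamma$ in total afterwards. Hence $z_i\le3\gamma$ throughout.

Draw $v$ uniformly from $[n]$. By (4) and Markov's inequality, condition 1 fails with probability at most $t/(4\nu\gamma^2)$. Likewise, condition 2 fails with probability at most $L^2\cdot L^2/(4\nu\gamma^2)$. We have $L\le(8/\eta)(1+\ln t)$ and $(1+\ln t)^4\le13t$, so $t+L^4\le2^{16}t/\eta^4$. The two failure probabilities thus sum to at most
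$$\frac{64\,(t+L^4)}{\nu\eta^2}\le\frac{2^{22}\,t}{\nu\eta^6}<\frac\eta8 .$$

For a free index $i$, the mean of $f_{i,v}(C)$ over $v$ is $f_i(C)\ge\eta-3\gamma\ge\eta/2$. Since $f_{i,v}\le1$, the receiver $v$ suits $i$ with probability at least $\eta/4$. The fraction of free indices that $v$ suits therefore has mean at least $\eta/4$. As this fraction is at most $1$, condition 3 holds with probability at least $\eta/8$. Hence some $v$ satisfies all three conditions.

*Step 4: The final cut is uncovered.* After $L$ rounds, the number of free indices is at most $t(1-\eta/8)^L<1$. So every index $i$ is anchored at some $v_i\in C$, and in particular $C\neq\emptyset$.

The value of $f_{i,v_i}$ was at least $\eta/4$ when $i$ was anchored, and it has since fallen by at most $3\gamma$. Thus
$$f_{i,v_i}(C)\ge\eta/16>0\qquad\text{for every }i .$$
By (5), the cut $C$ lies in none of $\mathcal A_1,\dots,\mathcal A_t$. This contradicts the hypothesis. ∎
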